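\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Sharp Efficiency Bounds for Simulated Quantiles\\ along Sparse Directions}
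\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The multivariate method of simulated quantiles of \citet{bps2017} estimates a scale matrix from quantiles of projections that involve at most two variables each. We determine how far it can be improved when each direction may involve $h\geq2$ variables and the number of quantiles is unlimited. The data are centred Elliptical Stable or Student $t$ with known tail index $\nu$. Accuracy is measured by the asymptotic Kullback--Leibler risk, which for maximum likelihood is bounded in the condition number $\kappa$ of the scale matrix. Let the dimension $m>2h$ be fixed, and let the principal submatrices of order $2h$ be uniformly non--singular. Then the smallest risk has exact order $\kappa^2$, $\kappa^{3/2}$, $\kappa$, $\kappa^{1/2}$ or $1$, according as $\nu+h$ is below $3$, equal to $3$, between $3$ and $6$, equal to $6$ or above $6$. For Stable laws with $1<\alpha<2$, directions with three or four variables therefore do no better in order than pairs, while five variables remove the dependence on $\kappa$. The lower bounds hold even if the zeros of the matrix are known. They cover every regular asymptotically linear estimator whose influence function is a sum of functions of $h$ variables, including pairwise likelihood and Kendall's tau for $h=2$. For pairs and $\nu<4$, a block--diagonal example shows that a loss of a factor $\kappa$ persists uniformly in the dimension.
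\end{abstract}

\section{Introduction}\label{sec:intro}

Likelihood inference for a heavy--tailed random vector is often impractical, and a common remedy is to examine the variables a few at a time. The scale matrix of an elliptical law is determined by the bivariate margins, so pairs are enough for consistency. This is the basis of the estimator of \citet{gk1972}, of estimators built on Kendall's tau \citep{lms2003} and of pairwise likelihood \citep{vrf2011}. It is especially convenient for the Elliptical Stable distribution (ESD), whose density has no closed form in general, see \citet{nolan2013} and \citet{dov2013}.

\citet{bps2017}, henceforth BPS, place this idea in a general framework, see also \citet{sbp2018}. Their multivariate method of simulated quantiles (MMSQ) extends that of \citet{dv2013} by matching observed and simulated quantiles of projections. They derive its limit law, the best weighting matrix and an oracle property for a penalised version. Their rule for selecting directions (Definition 16 of BPS) picks $h$ variables and projects on those alone, with $h=2$ for the off--diagonal entries of the scale matrix. In dimension $27$ with $\alpha=1.7$, their Table 1 reports a smaller Frobenius error than that of three Gaussian competitors, but a Kullback--Leibler (KL) loss of $58.5$ against at most $6.9$. Such a pattern arises when the entries of a matrix are estimated well and its small eigenvalues are not. We do not attempt to account for those particular figures. We answer the question they raise: can small eigenvalues be estimated with the right relative precision by taking more quantiles, better directions or a slightly larger $h$?

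The answer depends only on $\nu+h$, where $\nu$ is the tail index. Put
\begin{equation}\label{eq:gamma}
\gamma(s)=\begin{cases}
2,& s<3,\\
3/2,& s=3,\\
1,& 3<s<6,\\
1/2,& s=6,\\
0,& s>6.
\end{cases}
\end{equation}
Consider a centred Gaussian scale mixture whose mixing law is known, has a power tail and has finite negative moments. Fix $h\geq 2$ and the dimension $m>2h$, and let $\kappa$ be the condition number of the scale matrix. We show that the infimum of the asymptotic KL risk of the MMSQ, over all designs whose directions involve at most $h$ variables, is at most a constant times $\kappa^{\gamma(\nu+h)}$. It is at least a constant times $\kappa^{\gamma(\nu+h)}$ at every matrix for which no $2h$ variables are nearly collinear. The lower bound applies to all regular asymptotically linear estimators whose influence function is a sum of functions of $h$ variables, and it survives knowledge of the sparsity pattern.

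The two thresholds have a simple origin. Let $a'Y$ be a linear combination with a small scale. For $r=1,2$, the power $(a'Y)^r$ is a sum of functions of $r$ variables, but its variance may be infinite. A weight that keeps $h-r$ further variables bounded raises the tail index to $\nu+h-r$, so the weighted power has a finite variance when $\nu+h>3r$. The main work is to prove that no other function of $h$ variables does better in order. To this end we construct a random variable of small variance that cannot be told apart from the score on any margin of dimension $h$.

Efficiency from low--dimensional margins has been studied mainly for composite likelihoods. \citet{lys2011} use projections of the score on sums of functions of one or two variables as a benchmark, and we adopt the same benchmark. In the unrestricted Gaussian model pairs lose nothing, see \citet{mkht2009}. For elliptical copulas, \citet{bk2018} obtain inference on the inverse correlation matrix from Kendall's tau under the same sample size requirement as in the Gaussian case, assuming that $\kappa$ is bounded. Affine equivariant estimators, such as that of \citet{tyler1987}, are unaffected by $\kappa$ but use all the variables at once. The closest negative result we know is that of \citet{mt2014}, who show that one particular estimator, the spatial sign covariance matrix, becomes very inefficient when the eigenvalues are far apart. We are not aware of an earlier lower bound in terms of $\kappa$ for the whole class considered here, even for $h=2$. Our upper bounds borrow two familiar facts about heavy--tailed laws: conditioning improves moments, and signed fractional powers recover linear regressions, see \citet[Section 2.7 and Chapter 5]{st1994}. Our lower bound patches local polynomials together as in Whitney's extension theorem, see \citet[Chapter VI]{stein1970}.

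Section \ref{sec:local} defines the estimators and states the main bounds. Section \ref{sec:sparse} deals with sparsity and with large dimensions. Section \ref{sec:esd} applies the results to the ESD and to the design of BPS, and Section \ref{sec:concl} closes with some open points. All proofs are in Appendix \ref{app:proofs}.

\section{Estimation from low--dimensional margins}\label{sec:local}

We first describe the model and the class of estimators. We then show that the MMSQ exhausts this class, and we give the order of the smallest risk.

\subsection{Model and loss}

We observe $n$ independent copies of $Y=\zeta^{1/2}X$, where $X\sim\mathcal N_m(0,\Omega)$, the matrix $\Omega=(\omega_{ij})$ is positive definite, and $\zeta>0$ is independent of $X$. We write $\kappa=\lambda_{\max}(\Omega)/\lambda_{\min}(\Omega)$.

\begin{assumption}\label{as:tail}
There are $\nu>0$ and $0<c_0\leq C_0$ such that $c_0z^{-\nu/2}\leq\Prob(\zeta>z)\leq C_0z^{-\nu/2}$ for all $z\geq1$. Moreover $\E\zeta^{-p}<\infty$ for all $p>0$.
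\end{assumption}

The assumption holds for the ESD with $0<\alpha<2$, where $\zeta$ is positive $\alpha/2$--Stable and $\nu=\alpha$. It also holds for the Student $t$ law with $\nu$ degrees of freedom. The location and the law of $\zeta$ are treated as known. The lower bounds below apply a fortiori when they are estimated.

The parameter ranges over the positive definite elements of a linear space $\cT$ of symmetric matrices that contains $\Omega$ and the identity $I_m$. The main examples are the space of all symmetric matrices and the oracle space, which consists of those that vanish wherever $\Omega$ does. As in BPS, the loss is
\[
KL(\Omega,\hat\Omega)=\tfrac12\big\{\tr(\Omega^{-1}\hat\Omega)-m-\log\det(\Omega^{-1}\hat\Omega)\big\}.
\]
To second order it equals $\frac14\cK(\hat\Omega-\Omega)$, where $\cK(H)=\tr(\Omega^{-1}H\Omega^{-1}H)$. For symmetric $H$ put
\[
s_H=\tfrac12\big\{X'\Omega^{-1}H\Omega^{-1}X-\tr(\Omega^{-1}H)\big\},\qquad\text{so that}\qquad\E s_H^2=\tfrac12\cK(H).
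\]
The score of $Y$ in the direction $H$ is $\E(s_H\mid Y)$.

\subsection{Local estimators}

Suppose that $\sqrt n(\hat\Omega-\Omega)=n^{-1/2}\sum_i\Psi(y_i)+o_p(1)$, where $y_1,\dots,y_n$ is the sample and $\Psi$ is centred, square integrable and $\cT$--valued. The estimator is regular if and only if
\begin{equation}\label{eq:reg}
\E[\Psi(Y)s_H]=H\qquad\text{for all }H\in\cT,
\end{equation}
see \citet{bkrw1993}. We call any such $\Psi$ satisfying \eqref{eq:reg} an influence function. The limit law of $n\,KL(\Omega,\hat\Omega)$ has mean $\frac14\E\cK(\Psi)$, which we call the risk. By equivariance, the risk of the efficient influence function is bounded by a constant that does not depend on $\Omega$.

\begin{definition}
Let $\cL_h$ be the closed linear span in $L^2$ of the square integrable functions of $Y_S=(Y_i)_{i\in S}$, over all sets $S$ with $|S|\leq h$. An influence function is $h$--local if its entries belong to $\cL_h$. The $h$--local risk and information are
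\begin{align*}
\cR_h(\Omega,\cT)&=\inf\big\{\tfrac14\E\cK(\Psi):\ \Psi\text{ is an $h$--local influence function}\big\},\\
\cI_h(H)&=\sup\big\{(\E[\psi s_H])^2:\ \psi\in\cL_h,\ \E\psi^2\leq1\big\}.
\end{align*}
\end{definition}

Each entry of $\Psi$ may draw on all the margins of dimension $h$, in a way that depends on $\Omega$. Under the usual smoothness conditions, the class thus contains composite likelihood estimators based on such margins, with any weights. It also contains smooth functions of $U$--statistics and quantiles computed from those margins.

\subsection{Projectional quantiles}

An $h$--sparse design $D$ is a finite set of distinct pairs $(u_j,\tau_j)$, where $\tau_j\in(0,1)$ and $u_j$ is a unit vector with at most $h$ non--zero coordinates. We identify $(u,\tau)$ with $(-u,1-\tau)$. Let $q_j$ be the $\tau_j$--quantile and $f_j$ the density of $u_j'Y$. The Bahadur representation of the corresponding sample quantile has summands
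\[
\varphi_j=\frac{\tau_j-\one\{u_j'Y\leq q_j\}}{f_j(q_j)}\in\cL_h .
\]
Differentiating $\Prob(u_j'Y\leq q_j)=\tau_j$ shows that the derivative of $q_j$ in the direction $H$ is $\E[\varphi_js_H]$. Define $\cR_D$ and $\cI_D$ as above, with $\cL_h$ replaced by the span of the $\varphi_j$ and with $\inf\emptyset=\infty$.

The MMSQ matches a smooth function $\Phi$ of the quantiles to its average over $R$ simulated samples, using a weighting matrix $W$. Take coordinates $\vartheta$ on $\cT$ and put $A=\partial\Phi/\partial q'$ and $\Gamma=A\,\partial q/\partial\vartheta'$. The limiting covariance matrix in Theorem 11 of BPS is
\[
\Big(1+\frac1R\Big)\Cov(\Psi),\qquad\Psi=(\Gamma'W\Gamma)^{-1}\Gamma'WA\varphi .
\]
That of the penalised estimator, in their Theorem 15, has the same form with $\cT$ the oracle space. This $\Psi$ satisfies \eqref{eq:reg}, so the risk of the MMSQ is at least $(1+1/R)\cR_D$. By the Gauss--Markov theorem, equality holds when $\Phi$ is the identity and $W=\Cov(\varphi)^{-1}$.

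\begin{proposition}\label{pr:dense}
Under Assumption \ref{as:tail}, $\inf_D\cR_D(\Omega,\cT)=\cR_h(\Omega,\cT)$, where the infimum is over all $h$--sparse designs.
\end{proposition}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

Hence $(1+1/R)\cR_h$ is exactly the limit of what can be achieved by choosing the $h$--sparse directions, the levels, the function $\Phi$ and the weights.

\subsection{Efficiency bounds}

For $m>2h$ and $0<b\leq1$, let $\cC_{h,b}$ be the set of positive definite matrices whose principal submatrices of order $2h$ all have smallest eigenvalue at least $b\lambda_{\max}(\Omega)$. A matrix in this set may be nearly singular, but only through relations among more than $2h$ variables. The full Fisher information for $H=\lambda_{\max}(\Omega)I_m$ has order $\kappa^2$. The next theorem bounds the part of it that the margins carry.

\begin{theorem}\label{th:info}
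Let Assumption \ref{as:tail} hold, and let $h\geq2$ and $m>2h$. For every $\Omega\in\cC_{h,b}$ and every symmetric $H$ with operator norm at most $\lambda_{\max}(\Omega)$,
\[
\cI_h(H)\leq C\kappa^{2-\gamma(\nu+h)},
\]
where $\gamma$ is given by \eqref{eq:gamma} and $C$ depends only on $m$, $h$, $b$ and the law of $\zeta$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

This gives the lower half of our main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:tail} hold, and let $2\leq h\leq m$.
\begin{enumerate}
\item[(i)] For every $\Omega$ and $\cT$,
\[
\cR_h(\Omega,\cT)\leq C\kappa^{\gamma(\nu+h)},
\]
where $C$ depends only on $m$, $h$ and the law of $\zeta$. If $\nu+h>6$, one can take $C=C'm^2$ with $C'$ independent of $m$.
\item[(ii)] If $m>2h$, then for every $\Omega\in\cC_{h,b}$ and every $\cT$,
\[
\cR_h(\Omega,\cT)\geq c\,\kappa^{\gamma(\nu+h)},
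\]
where $c>0$ depends only on $m$, $h$, $b$ and the law of $\zeta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\begin{remark}
The loss is invisible in the Frobenius norm. By \eqref{eq:order0} below, pairs estimate each entry of $\Omega$ with asymptotic variance $O(\lambda_{\max}(\Omega)^2)$, whatever the value of $\kappa$. The loss is also specific to heavy tails. For $h=2$ the exponent vanishes exactly when $\nu>4$, that is, when the sample covariance matrix has a finite variance.
\end{remark}

\section{Sparsity and large dimensions}\label{sec:sparse}

The oracle property gives no protection against Theorem \ref{th:main}. Consider the tridiagonal matrices defined by
\[
t'\Omega t=\sum_{i=1}^{m-1}(t_{i+1}-t_i)^2+\varepsilon\sum_{i=1}^mt_i^2,\qquad0<\varepsilon\leq1 .
\]
The first sum vanishes only at constant vectors. For $m>2h$ these matrices therefore lie in one set $\cC_{h,b}$, while $\kappa$ has order $1/\varepsilon$. The risk has order $\varepsilon^{-\gamma(\nu+h)}$ whether or not the zeros are known.

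The constants in Theorem \ref{th:main} depend on $m$. This leaves room for the loss to fade in large dimensions, where averages over many margins reveal the common factor $\zeta$. The next result shows that, for pairs, a factor $\kappa$ remains. Let $\iota_k\in\R^k$ denote the vector of ones.

\begin{theorem}\label{th:high}
Let $Y$ be Elliptical Stable with $\nu=\alpha\in(0,2)$ or Student $t$ with $\nu\in(0,4)$. Let $m$ be a multiple of $4$ and $\kappa>1$, and let $\Omega$ be block--diagonal with all blocks equal to $I_4-\frac14(1-\kappa^{-1})\iota_4\iota_4'$. Denote by $\cT_{\rm all}$ the space of all symmetric matrices and by $\cT_{\rm or}$ the oracle space. Then
\[
\cR_2(\Omega,\cT_{\rm all})\geq c\,m^2\kappa,\qquad\cR_2(\Omega,\cT_{\rm or})\geq c\,m\kappa,
\]
where $c>0$ depends only on the law of $\zeta$. If $\nu>1$, the reverse inequalities hold with another such constant.
\end{theorem}
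\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

For comparison, Theorem \ref{th:main}(i) gives $\cR_h(\Omega,\cT_{\rm all})\leq C'm^2$ in the same example as soon as $\nu+h>6$.

\section{Elliptical Stable examples}\label{sec:esd}

Table \ref{tab:esd} spells out Theorem \ref{th:main} for the ESD. When $m>2h$, a risk that is bounded over all scale matrices is attainable if and only if $h\geq5$ for $1<\alpha<2$, and if and only if $h\geq6$ for $\alpha\leq1$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& $h=2$ & $h=3,4$ & $h=5$ & $h\geq6$\\
\midrule
$0<\alpha<1$ & $\kappa^2$ & $\kappa$ & $\kappa$ & $1$\\
$\alpha=1$ & $\kappa^{3/2}$ & $\kappa$ & $\kappa^{1/2}$ & $1$\\
$1<\alpha<2$ & $\kappa$ & $\kappa$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Exact order of $\cR_h$ for the ESD, for fixed $m>2h$ and $\Omega\in\cC_{h,b}$.}
\label{tab:esd}
\end{table}

These orders require the design to adapt to $\Omega$ or to grow with $\kappa$. A fixed design always has the worst exponent.

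\begin{proposition}\label{pr:fixed}
Let Assumption \ref{as:tail} hold, let $m>2h$, and let $D$ be an $h$--sparse design. There is $c>0$, depending only on $D$, $m$, $b$ and the law of $\zeta$, such that $\cR_D(\Omega,\cT)\geq c\kappa^2$ for every $\Omega\in\cC_{h,b}$ and every $\cT$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

BPS use five fixed levels, the coordinate axes, and for each pair of variables the direction that maximises an upper quantile. At zero location this is the leading eigenvector of the corresponding $2\times2$ submatrix. Take
\begin{equation}\label{eq:equi}
\Omega=I_m-\tfrac1m(1-\kappa^{-1})\iota_m\iota_m',\qquad\kappa>1,
\end{equation}
which belongs to $\cC_{h,1/m}$ whenever $m>2h$. The selected directions are $(e_i-e_j)/\sqrt2$ for every $\kappa$, so Proposition \ref{pr:fixed} applies. Together with Proposition \ref{pr:dense} and Theorem \ref{th:main}, this gives the following comparison.

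\begin{corollary}
Consider the ESD with $1<\alpha<2$, fixed $m\geq5$ and scale matrix \eqref{eq:equi}. The MMSQ with the design of BPS has risk at least $c\kappa^2$, whatever the weights. The infimum of the risk has exact order $\kappa$ over $2$--sparse designs, and it is bounded in $\kappa$ over $5$--sparse designs.
\end{corollary}

\section{Conclusion}\label{sec:concl}

We have found the exact power of the condition number that is lost when a heavy--tailed scale matrix is estimated from $h$ variables at a time, in fixed dimension $m>2h$ and when no $2h$ variables are nearly collinear. Simulated quantiles attain that power, and no other $h$--local estimator improves on it. The bounds concern the limit $n\to\infty$ at a given $\Omega$. They do not say how large the sample or the design must be for the limit to be approached. We also leave open the worst case for $h<m\leq2h$, and the dependence of the lower bound on $m$ for $h\geq3$.

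\appendix
\section{Proofs of the main results}\label{app:proofs}

All statements are invariant under rescaling, so we take $\lambda_{\max}(\Omega)=1$. We write $|t|$ for the Euclidean norm, $\|t\|=(t'\Omega t)^{1/2}$, $\|\cdot\|_p$ for $L^p$ norms and $L=\sqrt\kappa$. Thus
\begin{equation}\label{eq:norms}
\|t\|\leq|t|\leq L\|t\|.
\end{equation}
Let $\R^S$ be the space of vectors supported in $S$, and let $\pi_S$ be the projection on $\R^S$ that is orthogonal for $\|\cdot\|$. Let $V_j$ be the set of vectors with at most $j$ non--zero coordinates. The symbol $\lesssim$ hides constants of the kind allowed in the statement being proved. Finally, $N$ is a standard normal variable, and $Z=\Omega^{-1/2}Y$ has a positive density $f$ that does not depend on $\Omega$.

\begin{lemma}\label{le:tools}
\begin{enumerate}
\item[(i)] If $\cK\geq\beta\,\cI_h$ on a subspace $\cU\subset\cT$, then $\cR_h(\Omega,\cT)\geq\frac14\beta\dim\cU$. The same holds for $\cI_D$ and $\cR_D$.
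\item[(ii)] Let $\tilde s$ be a square integrable, possibly complex, function of $(\zeta,X)$ such that
\begin{equation}\label{eq:match}
\E\big[\tilde s\,e^{it'Y}\big]=-\tfrac12\,t'Ht\;\E\big[\zeta e^{-\zeta\|t\|^2/2}\big]\qquad\text{for }t\in V_h\setminus\{0\}.
\end{equation}
Then $\cI_h(H)\leq\E|\tilde s|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(H_k)$ be a basis of $\cU$ that is orthonormal for $\cK$, and let $\psi_k$ be the $\cK$--inner product of $\Psi$ and $H_k$. Then $\cK(\Psi)\geq\sum_k\psi_k^2$. By \eqref{eq:reg}, $\E[\psi_ks_{H_k}]=1$, so $\E\psi_k^2\geq1/\cI_h(H_k)\geq\beta$.

(ii) Differentiating the Gaussian characteristic function given $\zeta$ shows that the right side of \eqref{eq:match} is $\E[s_He^{it'Y}]$. By uniqueness of Fourier transforms, $\E(\tilde s-s_H\mid Y_S)=0$ whenever $|S|\leq h$. Hence $\E[\psi s_H]=\E[\psi\tilde s]$ for all $\psi\in\cL_h$, and the Cauchy--Schwarz inequality concludes.
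\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:dense}]
Clearly $\cR_D\geq\cR_h$. Suppose that a centred square integrable function $\psi$ of $Y_S$ is orthogonal to $\one\{u'Y\leq q\}$ for all $u\in\R^S$ and $q\in\R$. Then $\E[\psi e^{it'Y}]=0$ on $\R^S$, so $\psi=0$. The functions $\varphi_j$ of all $h$--sparse designs therefore span a dense subspace of the centred elements of $\cL_h$.

Given an $h$--local influence function $\Psi$, choose $\cT$--valued $\Psi_k\to\Psi$ in $L^2$, each built from one finite design. The linear maps $T_k:H\mapsto\E[\Psi_ks_H]$ converge to the identity of $\cT$. For large $k$, $T_k^{-1}\Psi_k$ satisfies \eqref{eq:reg}, and its risk tends to that of $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:info}]
If $\nu+h>6$, use $\cI_h(H)\leq\frac12\cK(H)\leq\frac12m\kappa^2$. Otherwise let $r\in\{1,2\}$ be the smallest integer with $\nu+h\leq3r$. We must show that $\cI_h(H)\lesssim\Lambda$, where
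\[
\Lambda=L^{2r-2}\quad\text{if }\nu+h<3r,\qquad\Lambda=L^{2r-1}\quad\text{if }\nu+h=3r.
\]
Put $Q(t)=t'Ht$. Since $\Omega\in\cC_{h,b}$,
\begin{equation}\label{eq:sparse}
|t|\leq b^{-1/2}\|t\|\qquad\text{for }t\in V_{2h}.
\end{equation}
In this proof, distances, balls, derivatives and integrals refer to the coordinates $x=\Omega^{1/2}t$, in which $\|t\|=|x|$. Let $\delta(t)$ be the distance from $t$ to $V_{h-r}$, and $\delta_S(t)$ the distance to $\R^S$. Note that $\delta(t)\leq\|t\|$. In these coordinates the coefficients of $Q$ can have size $L^2$. We shall replace $Q$ by a smaller function that agrees with it on $V_h$.

\medskip\noindent\emph{Step 1: local polynomials.} Let $|S|=h-r+1$, and write $p=\pi_St$, $d=t-p$ and $\rho_i=e_i-\pi_Se_i$. Define the quadratic form
\[
P_S(t)=\begin{cases}
Q(t)-Q(p),& r=1,\\[2pt]
Q(d)-\sum_{i\notin S}Q(\rho_i)\,t_i\,(\pi_{S\cup\{i\}}t)_i,& r=2.
\end{cases}
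\]
We claim that:
\begin{enumerate}
\item[(a)] $P_S(t)=0$ if $t$ has at most $r-1$ non--zero coordinates outside $S$;
\item[(b)] $|Q(t)-P_S(t)|\lesssim L^{r-1}\|t\|^2$;
\item[(c)] if $\delta_S(t)\leq\varepsilon$ and $\delta_{\tilde S}(t)\leq\varepsilon$, then $|P_S(t)-P_{\tilde S}(t)|\lesssim L^{r-1}\varepsilon^r(1+\|t\|)$;
\item[(d)] if $\delta_S(t)\leq\varepsilon$, then $|P_S(t)|\lesssim L^r\varepsilon^r(1+L\varepsilon+\|t\|)$.
\end{enumerate}
By \eqref{eq:norms} and \eqref{eq:sparse}, $|p|\lesssim\|t\|$ and $|d|\leq L\delta_S(t)$. In (c), let $\tilde p,\tilde d$ correspond to $\tilde S$. The vector $p-\tilde p=\tilde d-d$ lies in $V_{2h}$ and has $\|\cdot\|$--norm at most $2\varepsilon$, so $|p-\tilde p|=|d-\tilde d|\lesssim\varepsilon$.

For $r=1$ this gives (a), (b) and (c), and (d) follows from $P_S=d'H(d+2p)$.

Let $r=2$. If $t\in\R^{S\cup\{i\}}$, then $d=t_i\rho_i$ and $\pi_{S\cup\{i\}}t=t$, which gives (a). For $i\notin S$ we have $|Q(\rho_i)|\lesssim1$ and $|t_i|=|d_i|\leq L\delta_S(t)$. Also $|(\pi_{S\cup\{i\}}t)_i|=|(\pi_{S\cup\{i\}}d)_i|\lesssim\delta_S(t)$ by \eqref{eq:sparse}. Hence
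\[
|P_S(t)-Q(d)|\lesssim L\,\delta_S(t)^2 .
\]
Now (b), (c) and (d) follow, respectively, from
\[
Q(t)-Q(d)=p'H(t+d),\qquad Q(d)-Q(\tilde d)=(d-\tilde d)'H(d+\tilde d),\qquad|Q(d)|\leq L^2\varepsilon^2 .
\]

\medskip\noindent\emph{Step 2: choice of the local polynomial.} Put $\eta=\sqrt b/20$. Subdividing the Whitney cubes of $\R^m\setminus V_{h-r}$ gives a locally finite cover of this set by balls $B_k$, with centres $c_k$ and radii $\eta\delta_k$, where $\delta_k=\delta(c_k)$. The balls have bounded overlap. There are smooth $w_k\geq0$, supported in $B_k$, that sum to one on the set and satisfy $|\nabla^jw_k|\lesssim\delta_k^{-j}$. The constants depend only on $m$, $\eta$ and $j$, see \citet[Chapter VI, Section 1]{stein1970}.

Fix $k$, and let $v$ be a point of $V_h$ nearest to $c_k$. Let $S_k$ index the $h-r+1$ largest of the $|v_i|$, and let $v_*=\min_{i\in S_k}|v_i|$. Then
\begin{equation}\label{eq:vstar}
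\sqrt b\,v_*\leq\delta(v)\leq\sqrt2\,v_* .
\end{equation}
The first inequality follows from \eqref{eq:sparse}, because every point of $V_{h-r}$ vanishes at some index of $S_k$. The second follows by deleting all but the $h-r$ largest coordinates of $v$.

Since $\|v-c_k\|\leq\delta_k$, we have $\delta(v)\leq2\delta_k$, and so $\delta_{S_k}(v)\leq v_*\lesssim\delta_k$. Therefore
\begin{equation}\label{eq:near}
\delta_{S_k}(c_k)\lesssim\delta_k .
\end{equation}
Suppose next that $t\in V_h\cap B_k$. Then $\|v-c_k\|\leq\eta\delta_k$, so $\delta(v)\geq(1-\eta)\delta_k$, and $v_*>\delta_k/2$ by \eqref{eq:vstar}. On the other hand, \eqref{eq:sparse} gives $|t-v|\leq2\eta b^{-1/2}\delta_k=\delta_k/10$. Thus $t_i\neq0$ for every $i\in S_k$, and $t$ has at most $r-1$ other non--zero coordinates. By (a),
\begin{equation}\label{eq:vanish}
P_{S_k}=0\qquad\text{on }V_h\cap B_k .
\end{equation}

\medskip\noindent\emph{Step 3: patching.} Let $\theta_k=\min\{1,\max\{0,2+L^{-1}\log\delta_k\}\}$. Thus $\theta_k=1$ if $\delta_k\geq e^{-L}$ and $\theta_k=0$ if $\delta_k\leq e^{-2L}$. Put
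\[
Q_k=Q-\theta_kP_{S_k},\qquad G=Q-\sum_kw_k\theta_kP_{S_k},\qquad g(t)=G(t)e^{-\|t\|^2/2}.
\]
We have $G=Q$ where $\delta<\frac12e^{-2L}$, so $G$ is smooth on $\R^m$. By \eqref{eq:vanish}, $G=Q$ on $V_h$. Outside $V_{h-r}$ we have $G=\sum_kw_kQ_k$.

Suppose that $B_k$ meets $B_l$. Then $\frac12\leq\delta_l/\delta_k\leq2$, and by \eqref{eq:near} both $\delta_{S_k}$ and $\delta_{S_l}$ are $\lesssim\delta_k$ on $B_k$. Moreover $|\theta_k-\theta_l|\leq1/L$. This difference is zero unless $\delta_k\leq2e^{-L}$, in which case $L\delta_k\leq1$. From
\[
Q_l-Q_k=\theta_l(P_{S_k}-P_{S_l})+(\theta_k-\theta_l)P_{S_k}
\]
and from (c) and (d), we get $|Q_l-Q_k|\lesssim L^{r-1}\delta_k^r(1+\|c_k\|)$ on $B_k$. As $Q_l-Q_k$ is a polynomial of degree two, each derivative multiplies this bound by at most a constant times $\delta_k^{-1}$. Leibniz's rule applied to $G-Q_k=\sum_lw_l(Q_l-Q_k)$ gives, for each $j\geq0$,
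\[
|\nabla^j(G-Q_k)|\lesssim L^{r-1}\delta^{r-j}(1+\|t\|)\qquad\text{on }B_k .
\]
By (b) and \eqref{eq:norms}, we also have $|\nabla^jQ_k|\lesssim(L^{r-1}+L^2\one\{\theta_k<1\})(1+\|t\|)^2$. In particular $g$ is a Schwartz function.

Let $\ell=\lceil(m+\nu)/2\rceil\geq3$. Using $\delta\leq\|t\|$ and absorbing powers of $1+\|t\|$ in the Gaussian factor, we obtain
\begin{equation}\label{eq:gbounds}
\begin{aligned}
|g|&\lesssim\big(L^{r-1}+L^2\one\{\delta\leq2e^{-L}\}\big)e^{-\|t\|^2/4},\\
|\nabla^\ell g|&\lesssim\big(L^{r-1}\delta^{r-\ell}\one\{\delta\geq\tfrac12e^{-2L}\}+L^2\one\{\delta\leq2e^{-L}\}\big)e^{-\|t\|^2/4}.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: the Fourier transform.} Define $F$ by $g=\int e^{ix'z}F(z)\,dz$. We claim that
\begin{equation}\label{eq:F}
\int|F(z)|^2(1+|z|)^{m+\nu}dz\lesssim\Lambda .
\end{equation}
Let $s=\ell-(m+\nu)/2\in[0,1)$. The fractional Hardy inequality \citep{herbst1977} states that $\||x|^{-s}u\|_2\lesssim\||z|^s\hat u\|_2$ on $\R^k$ for $0\leq s<k/2$. The set $V_{h-r}$ is a finite union of subspaces of codimension $m-h+r\geq4$. Applying the inequality in the variables normal to each of them gives $\|\delta^{-s}u\|_2\lesssim\||z|^s\hat u\|_2$ on $\R^m$. By duality, $\||z|^{-s}\hat u\|_2\lesssim\|\delta^su\|_2$ for Schwartz $u$.

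Take for $u$ the derivatives of $g$ of order $\ell$. With Plancherel's theorem, this bounds the left side of \eqref{eq:F} by a constant times $\|g\|_2^2+\|\delta^s\nabla^\ell g\|_2^2$. By \eqref{eq:gbounds}, that is at most a constant times
\[
L^{2r-2}+L^4\int_{\delta\leq2e^{-L}}e^{-|x|^2/2}dx+L^{2r-2}\int_{\delta\geq e^{-2L}/2}\delta^{2r-m-\nu}e^{-|x|^2/2}dx .
\]
The middle term is $\lesssim L^4e^{-L}\lesssim1$. Split the last integral according to the nearest subspace of $V_{h-r}$, and use polar coordinates in its $m-h+r$ normal variables. The integral is then bounded by a constant times
\[
\int_{e^{-2L}/2}^\infty y^{3r-\nu-h-1}e^{-y^2/2}dy .
\]
This is $\lesssim1$ if $\nu+h<3r$ and $\lesssim L$ if $\nu+h=3r$, which proves \eqref{eq:F}.

\medskip\noindent\emph{Step 5: a substitute for the score.} Put
\[
\bar F(z)=\E\big[\zeta^{-m/2}F(\zeta^{-1/2}z)\big],\qquad\tilde s=-\frac{\bar F(Z)}{2f(Z)} .
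\]
Then $\E[\tilde se^{it'Y}]=-\frac12\E g(\zeta^{1/2}t)$. Since $V_h$ is a cone on which $G=Q$, condition \eqref{eq:match} holds.

By Assumption \ref{as:tail} there is $C_1>1$ with $\Prob(y<\zeta\leq C_1y)\geq\frac12c_0y^{-\nu/2}$ for $y\geq1$. Taking $y=1+|z|^2$ in $f(z)=\E[(2\pi\zeta)^{-m/2}e^{-|z|^2/(2\zeta)}]$ gives $1/f(z)\lesssim(1+|z|)^{m+\nu}$. Replacing $F$ by $\lambda^{-m}F(\cdot/\lambda)$ multiplies the integral in \eqref{eq:F} by at most $\max\{\lambda^{-m},\lambda^\nu\}$. Minkowski's inequality therefore yields
\[
\E|\tilde s|^2=\frac14\int\frac{|\bar F|^2}{f}\,dz\lesssim\big(\E\zeta^{-m/4}+\E\zeta^{\nu/4}\big)^2\Lambda\lesssim\Lambda .
\]
Lemma \ref{le:tools}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For (ii), note that $\cK(I_m)\geq\kappa^2$. Apply Theorem \ref{th:info} and Lemma \ref{le:tools}(i) to the span of $I_m$.

We turn to (i). The $k$--th chaos of $X$ is the span of the Hermite polynomials of total degree $k$ in $\Omega^{-1/2}X$. For $\psi\in L^2$, define the symmetric matrix $M(\psi)$ by requiring that the projection of $\psi$ on the second chaos be $X'M(\psi)X-\tr(M(\psi)\Omega)$. Then $\E[\psi s_H]=\tr(M(\psi)H)$. For symmetric $B$ put
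\[
\sd(B)=\inf\{\|\psi\|_2:\ \psi\in\cL_h,\ M(\psi)=B\}.
\]
This is absolutely homogeneous and subadditive in $B$. Write $u\circ v=\frac12(uv'+vu')$.

Let $a_1,\dots,a_m$ be orthonormal for $\|\cdot\|$. Let $\psi_{ij}=\psi_{ji}\in\cL_h$ be centred, with $M(\psi_{ij})=a_i\circ a_j$. Then
\begin{equation}\label{eq:Psi}
\Psi=\sum_{i,j}\psi_{ij}\,\Omega a_ia_j'\Omega
\end{equation}
satisfies \eqref{eq:reg} for all symmetric $H$, and $\cK(\Psi)=\sum_{i,j}\psi_{ij}^2$. Its $\cK$--orthogonal projection on $\cT$ is an $h$--local influence function with no larger risk. By polarisation,
\[
\cR_h(\Omega,\cT)\leq\frac{m^2}4\sup_{\|a\|\leq1}\sd(aa')^2 .
\]
It remains to show that $\sd(aa')^2\lesssim\kappa^{\gamma(\nu+h)}$ for $\|a\|\leq1$. By \eqref{eq:norms}, $\sum_i|a_i|\leq\sqrt m\,L$, where $a_i$ now denotes a coordinate of $a$.

\medskip\noindent\emph{Step 1: one margin.} If $u\in V_h$ and $\|u\|=1$, then $M(\cos(u'Y))=-\frac12\E[\zeta e^{-\zeta/2}]uu'$. By polarisation,
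\begin{equation}\label{eq:order0}
\sd(u\circ v)\lesssim\|u\|\,\|v\|\qquad\text{for }u,v\in\R^S,\ |S|\leq h .
\end{equation}
Writing $aa'=\sum_{i,j}a_ia_j\,e_i\circ e_j$ gives $\sd(aa')\lesssim\kappa$. This settles the case $\nu+h<3$.

\medskip\noindent\emph{Step 2: weights and damping.} Let $r\in\{1,2\}$ satisfy $\nu+h\geq3r$. Put $\theta=0$ if $\nu+h>3r$ and $\theta=1/(2L)$ if $\nu+h=3r$. Define
\[
\mu_r=1+\E\big[\zeta^{r-\theta}(1+\zeta)^{-(h-r)/2}\big].
\]
For large $\zeta$ the integrand has order $\zeta^{(3r-h)/2-\theta}$. By Assumption \ref{as:tail}, $\mu_r\lesssim1$ if $\nu+h>3r$, and $\mu_r\lesssim1/\theta\lesssim L$ if $\nu+h=3r$.

Let $J$ be a set of $h-r$ indices and $(u_k)$ a basis of $\R^J$ that is orthonormal for $\|\cdot\|$. Put $U_k=u_k'X$ and
\[
w=\exp\Big\{-\tfrac12\sum_k(u_k'Y)^2\Big\}=e^{-\zeta|U|^2/2},
\]
which is a function of $Y_J$. For $j\notin J$ write $e_j-\pi_Je_j=\sigma_jv_j$, with $\|v_j\|=1$ and $0<\sigma_j\leq1$. Then $v_j\in\R^{J\cup\{j\}}$, and $d=a-\pi_Ja=\sum_{j\notin J}a_j\sigma_jv_j$ satisfies $\|d\|\leq1$.

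Let $g_\theta(y)=\operatorname{sgn}(y)|y|^{1-\theta}/\E|N|^{2-\theta}$ and $\chi(y)=g_\theta(y)-y$. The function $\chi$ is odd and $\E[N\chi(N)]=0$, so $\chi(N)$ has no component in the chaoses of order below three. Differentiating in $\theta\in[0,\frac12]$ shows that $\|\chi(N)\|_4\lesssim\theta$. By homogeneity,
\[
T=\sum_{j\notin J}a_j\sigma_jg_\theta(v_j'Y)=\zeta^{(1-\theta)/2}(d'X+\Xi),\qquad\Xi=\sum_{j\notin J}a_j\sigma_j\chi(v_j'X).
\]
Here $\|\Xi\|_4\lesssim\theta\sqrt m\,L\lesssim1$, and the vector $(v_j'X)_{j\notin J}$ is independent of $(\zeta,U)$.

\medskip\noindent\emph{Step 3: the case $r=1$.} Take $\psi=(u_1'Y)\,w\,T$. Each term of this sum depends on $h$ variables. Since $(u_1'Y)^2w^2\leq w$ and $\E(w\mid\zeta)=(1+\zeta)^{-(h-1)/2}$, each term is square integrable and $\E\psi^2\lesssim\mu_1$.

The conditional expectation of $\psi$ given $X$ is the product of an odd function of $U$ and the independent odd variable $d'X+\Xi$. Its second chaos component is the product of their first chaos components. Hence
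\[
M(\psi)=\E\big[\zeta^{1-\theta/2}(1+\zeta)^{-(h+1)/2}\big]\,u_1\circ d,
\]
and the scalar factor is bounded away from zero for $\theta\in[0,\frac12]$. The remaining part $u_1\circ\pi_Ja$ of $u_1\circ a$ is covered by \eqref{eq:order0}. As $J$ and $u_1$ are arbitrary, we have shown for $\nu+h\geq3$ that
\begin{equation}\label{eq:order1}
\sd(u\circ a)\lesssim\sqrt{\mu_1}\,\|u\|\,\|a\|\qquad\text{for }u\in V_{h-1},\ a\in\R^m .
\end{equation}
Writing $aa'=\sum_ia_i\,e_i\circ a$ gives $\sd(aa')^2\lesssim\kappa\mu_1$. This settles $3\leq\nu+h<6$.

\medskip\noindent\emph{Step 4: the case $r=2$.} Take $\psi=w\,(d'Y)\,T$. It is a linear combination of the square integrable functions $w\,(v_i'Y)g_\theta(v_j'Y)$, each of at most $h$ variables, and $\E\psi^2\lesssim\mu_2$. We have $\E(\psi\mid X)=A_1A_2$, where
\[
A_1=\E\big(\zeta^{1-\theta/2}w\mid U\big),\qquad A_2=(d'X)(d'X+\Xi)
\]
are independent and even. The second chaos component of the product is thus the sum of two terms, each the mean of one factor times the second chaos component of the other.

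The mean of $A_1$ is $\beta=\E[\zeta^{1-\theta/2}(1+\zeta)^{-(h-2)/2}]$, which is finite and bounded away from zero. Its second chaos component is $-\tilde\beta\sum_k(U_k^2-1)$, with
\[
0\leq\tilde\beta=\tfrac12\E\big[\zeta^{2-\theta/2}(1+\zeta)^{-h/2}\big]\leq\tfrac12\beta .
\]
The mean of $A_2$ is $\|d\|^2$. For each $j$, write $d'X=\varrho_jv_j'X+N_j$, with $|\varrho_j|\leq1$ and $N_j$ independent of $v_j'X$. The product $N_j\chi(v_j'X)$ lies in the chaoses of order at least four. So the second chaos component of $(d'X)\chi(v_j'X)$ is $\xi_j\{(v_j'X)^2-1\}$, with $|\xi_j|\lesssim\theta$. Altogether,
\[
M(\psi)=\beta\Big(dd'+\sum_{j\notin J}a_j\sigma_j\xi_j\,v_jv_j'\Big)-\tilde\beta\|d\|^2\sum_ku_ku_k' .
\]
Since $\sum_j|a_j\sigma_j\xi_j|\lesssim1$, inequality \eqref{eq:order0} gives $\sd(dd')\lesssim\sqrt{\mu_2}$. Finally, $aa'=dd'+(\pi_Ja)\circ(a+d)$. The last term is covered by \eqref{eq:order1}, in which $\mu_1\lesssim1$ because $\nu+h>3$. Hence $\sd(aa')^2\lesssim\mu_2$, which settles $\nu+h\geq6$.

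If $\nu+h>6$, then $\theta=0$ in Steps 3 and 4, so $\Xi$ and the $\xi_j$ vanish. The constants in \eqref{eq:order0}, \eqref{eq:order1} and Step 4 then do not depend on $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}]
In both models $\zeta$ has a continuous positive density $p$ on $(0,\infty)$, which increases near zero and has exact order $z^{-1-\nu/2}$ at infinity. For the Stable case see \citet[Chapter 2]{zolotarev1986}. Put
\[
A(z)=\frac{\E[\zeta\one\{\zeta\leq z\}]}{z^2p(z)} .
\]
Near zero, $A\leq\frac12$. Since $\nu<4$, there is $\beta\leq1$ with $\nu/4<\beta<\nu/2$, and $\E[\zeta\one\{\zeta\leq z\}]\leq z^{1-\beta}\E\zeta^\beta$. Hence $A(z)^2p(z)\lesssim z^{-1-2\beta+\nu/2}$ at infinity, and $\E A(\zeta)^2<\infty$. By Fubini's theorem,
\begin{equation}\label{eq:laplace}
\E\big[A(\zeta)\zeta^2e^{-y\zeta}\big]=y^{-1}\E\big[\zeta e^{-y\zeta}\big],\qquad y>0 .
\end{equation}

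For $i\neq j$, choose distinct $k,l$ in the block of $i$ and distinct $k',l'$ in the block of $j$, all outside $\{i,j\}$. Define
\begin{align*}
P_{ij}(t)={}&t_j(t_i-t_k)(t_i-t_l)\big\{\omega_{ii}(t_i-t_k)+2\omega_{ij}(t_j-t_{k'})\big\}\\
&+\omega_{jj}\,t_i(t_j-t_{k'})^2(t_j-t_{l'}).
\end{align*}
Then $P_{ij}(t)=t_it_j\|t\|^2$ on $V_2$. Indeed, if $t_it_j\neq0$, all other coordinates vanish and the identity is immediate. If $t_i=0$ or $t_j=0$, each summand is zero or contains a product of three distinct coordinates.

Write $P_{ij}$ in the coordinates $x=\Omega^{1/2}t$. A difference $t_i-t_k$ within a block equals $x_i-x_k$. A single coordinate $t_j$ is a linear form of norm at most $L$ in the variables of its block. So $P_{ij}$ is a quartic form in at most eight variables, with coefficients $\lesssim L$. Each of its monomials involves the blocks of $i$ and $j$ and no other, so different unordered pairs of blocks contribute different monomials.

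Let $H$ be symmetric with zero diagonal, and expand $P=\sum_{i\neq j}H_{ij}P_{ij}=\sum_{\mathbf k}c_{\mathbf k}x^{\mathbf k}$ over multi--indices of length four. By the above, $\sum_{\mathbf k}c_{\mathbf k}^2\lesssim\kappa\sum_{i,j}H_{ij}^2$, with an absolute constant. With $\mathrm{He}_{\mathbf k}$ the monic Hermite polynomials, put
\[
\tilde s=-\tfrac14A(\zeta)\sum_{\mathbf k}c_{\mathbf k}\mathrm{He}_{\mathbf k}(\Omega^{-1/2}X).
\]
Then $\E[\tilde se^{it'Y}]=-\frac14P(t)\,\E[A(\zeta)\zeta^2e^{-\zeta\|t\|^2/2}]$. On $V_2$ we have $P(t)=\|t\|^2t'Ht$, so \eqref{eq:laplace} gives \eqref{eq:match}. By Lemma \ref{le:tools}(ii) and the orthogonality of the Hermite polynomials,
\[
\cI_2(H)\lesssim\kappa\sum_{i,j}H_{ij}^2 .
\]

Let $\cU$ consist of the symmetric matrices with zero diagonal whose other entries depend only on the pair of blocks. The indicator of a block, divided by two, is a unit eigenvector of $\Omega$ with eigenvalue $1/\kappa$. If $v,\tilde v$ are two such vectors and $H\in\cU$, then $v'H\tilde v$ is three or four times the corresponding common entry. Hence
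\[
\cK(H)\geq\kappa^2\sum_{v,\tilde v}(v'H\tilde v)^2\geq\tfrac34\kappa^2\sum_{i,j}H_{ij}^2,
\]
and so $\kappa\,\cI_2\lesssim\cK$ on $\cU$. We have $\dim\cU\geq m^2/32$ and $\dim(\cU\cap\cT_{\rm or})=m/4$. Lemma \ref{le:tools}(i) gives both lower bounds.

Now let $\nu>1$. In \eqref{eq:Psi}, choose each basis vector inside one block. Step 3 of the previous proof, applied to a margin of dimension at most eight, provides $\psi_{ij}$ with $\E\psi_{ij}^2\lesssim\kappa$. This gives $\cR_2(\Omega,\cT_{\rm all})\lesssim m^2\kappa$. Keeping only the $4m$ terms whose two basis vectors lie in the same block gives an influence function for $\cT_{\rm or}$, with risk $\lesssim m\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:fixed}]
Let $z_\tau$ be the $\tau$--quantile and $f_0$ the density of $\zeta^{1/2}N$. Put $v_j=\Omega^{1/2}u_j/\|u_j\|$, so that $\{u_j'Y\leq q_j\}=\{v_j'Z\leq z_{\tau_j}\}$. Let $\Sigma$ be the covariance matrix of the indicators of these events. It is defined and continuous on the closure of $\{\Omega\in\cC_{h,b}:\lambda_{\max}(\Omega)=1\}$. This closure is compact, and \eqref{eq:sparse} holds on it.

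By \eqref{eq:sparse}, $v_j=\pm v_k$ forces $u_j=\pm u_k$. The half--spaces therefore have distinct boundaries, even when $\Omega$ is singular. Each indicator jumps across its own boundary, so the indicators and the constant function are linearly independent. As $f>0$, the matrix $\Sigma$ is positive definite, and by compactness $\Sigma^{-1}$ is bounded.

We have $\cI_D(I_m)=y'\Sigma^{-1}y$, where
\[
y_j=\E\big[\one\{u_j'Y\leq q_j\}s_{I_m}\big]=-\frac{z_{\tau_j}f_0(z_{\tau_j})}{2\|u_j\|^2}
\]
is bounded because $\|u_j\|^2\geq b$. Thus $\cI_D(I_m)\lesssim1$, while $\cK(I_m)\geq\kappa^2$. Lemma \ref{le:tools}(i) concludes.
\end{proof}

\end{document}
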